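# AN ATTAINABLE ALMOST EVERYWHERE CONVOLUTION THEOREM FOR ARBITRARY MODELS

Claude

*Autonomous unpublished manuscript*

Let $\Pi$ be any probability measure on the continuous cdf's on $[0,1]$. We construct an asymptotically Gaussian estimator of the cdf whose distribution is asymptotically a convolution factor of every limit law at rate $n^{1/2}$, and we characterize these limit laws. Convergence is in $\Pi$-probability, outside a set of sample sizes of logarithmic density zero. Neither regularity, domination nor local asymptotic normality is assumed. The same results hold for a finite dimensional parameter of any i.i.d. model on a standard Borel space, provided that one estimator has a limit law at this rate. In that generality the exceptional sample sizes cannot be removed.

*Key words and phrases.* Distribution function, convolution representation, efficient estimation, superefficiency, bias correction.

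**1. Introduction.** Let $X_1,X_2,\dots$ be i.i.d. with continuous cdf $F$ on $[0,1]$, and let $\tilde F_n$ be the piecewise linear version of the sample cdf. The law of $n^{1/2}(\tilde F_n-F)$ converges in $C[0,1]$ to the law $\mathscr D_B$ of the Brownian bridge associated with $F$. Beran (1977), extending Hájek (1970), proved that every regular estimator has a limit law of the form $\mathscr D_B*\mathscr D_1$. Thus $\tilde F_n$ is best among regular estimators when nothing is known about $F$. Is there still a best estimator, and is it still Gaussian, when the family of distributions is arbitrary and the competitors need not be regular?

Two lines of work bear on this question. The first replaces regularity by an exceptional null set: in smooth parametric families the convolution representation holds for any estimator with limit laws, at Lebesgue almost every parameter value (Le Cam (1973), Jeganathan (1981), van der Vaart (1997)). The second retains regularity and computes the Gaussian factor from a tangent space, which may be infinite dimensional (Millar (1985), van der Vaart (1998), Janssen and Ostrovski (2013)).

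Both require a local shift structure, and the second provides only a lower bound. Attaining it requires, in effect, that the efficient influence function be estimable (Klaassen (1987)). Ritov and Bickel (1990) showed that the bound can be far from attainable.

The theorem of Section 2 needs no local structure. Lebesgue measure is replaced by an arbitrary measure $\Pi$ on the distributions, and the Gaussian factor is produced by an estimator which attains it. At the points $x$ of a grid, this estimator is the statistic $T$ which minimizes

$$n\int\big\{E_F[T-F(x)]^2+\lambda[E_FT-F(x)]^2\big\}\,d\Pi(F).\tag{1.1}$$

For $\lambda=0$ it is the posterior mean, which need not be asymptotically normal. For a suitable sequence $\lambda\to\infty$, it is both asymptotically normal and efficient at almost all sample sizes, whatever $\Pi$ may be.

**2. The main result.** Let $\Pi$ be a probability measure on the set of distributions $P$ on a standard Borel space. Let $\psi(P)$ be a measurable parameter with values in $R^d$ or $C[0,1]$. We write $E_P$ for expectation under i.i.d. sampling from $P$, and $\mathbf E=\int E_P\,d\Pi(P)$. Estimators may be randomized; for this purpose an independent uniform variable is attached to each observation. The bounded Lipschitz distance between laws is denoted by $\beta$, and the law of $n^{1/2}[S_n-\psi(P)]$ under $P$ by $\mathscr L_{n,P}(S)$.

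An *array* is a sequence $Y=(Y_n)$ of measurable functions of $(P,X_1,\dots,X_n)$. It is a *statistic* if it does not involve $P$. We call $Y$ *negligible*, and write $Y\approx0$, if

$$\lim_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\mathbf E\min(|Y_n|,1)=0.\tag{2.1}$$

Equivalently, $Y_n\to0$ in probability along a set of sample sizes of logarithmic density one. We write $Y\approx Y'$ when $Y-Y'\approx0$.

DEFINITION. A measurable family of laws $\{\mathscr D_P\}$ is the limit law of the estimator $S$ if $\beta(\mathscr L_{n,P}(S),\mathscr D_P)\approx0$.

Ordinary weak convergence at $\Pi$-almost every $P$ suffices. Regular estimators and the usual superefficient ones are therefore both covered. We say that $\Gamma$ is a *factor* of $\mathscr D$ if $\mathscr D=\Gamma*\mathscr D_1$ for some law $\mathscr D_1$.

THEOREM. *Suppose that either*

I. *$\Pi$ is carried by the continuous cdf's on $[0,1]$, and $\psi(P)=F\in C[0,1]$; or*

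II. *$\psi$ takes values in $R^d$, and at least one estimator of $\psi$ has a limit law.*

*Then there are nonempty compact sets $\mathscr G(P)$ of centered Gaussian laws with the following properties.*

(a) *A measurable family $\{\mathscr D_P\}$ is the limit law of some estimator if and only if, for $\Pi$-almost every $P$, every member of $\mathscr G(P)$ is a factor of $\mathscr D_P$.*

(b) *There are an estimator $T$, centered Gaussian laws $\Gamma_{n,P}$, and estimators $\hat\Gamma_n$ of these laws, such that*

$$\beta(\mathscr L_{n,P}(T),\Gamma_{n,P})\approx0,\qquad\beta(\hat\Gamma_n,\Gamma_{n,P})\approx0,\qquad\beta(\Gamma_{n,P},\mathscr G(P))\approx0.\tag{2.2}$$

(c) *If $\psi$ is real, there is a measurable $\sigma(P)\ge0$ such that the limit laws are exactly the measurable families satisfying*

$$\mathscr D_P=N(0,\sigma^2(P))*\mathscr D_{1,P}\qquad\Pi\text{-almost everywhere}.\tag{2.3}$$

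(d) *In case* I, *suppose that the minimum of* (1.1) *converges as $n\to\infty$, for every dyadic $x$ and every positive integer $\lambda$. Then* (a) *and* (b) *also hold when "$\approx0$" is read, here and in the Definition, as convergence to zero in probability along all sample sizes.*

Together, (a) and (b) say that $T$ is efficient. Let $w$ be a bounded, Lipschitz, symmetric loss with convex sublevel sets. Anderson's (1955) inequality shows that, for every limit law, the risk $\int w\,d\mathscr L_{n,P}(T)$ exceeds $\int w\,d\mathscr D_P$ by at most a negligible amount.

By (c), whenever a real parameter has an estimator with a limit law, it has a best one, and the best limit law is normal. If some limit law has no nondegenerate Gaussian factor, then the parameter can be estimated with error $o(n^{-1/2})$ in the sense of (2.1).

The estimator $T$ depends on $\Pi$, and nothing is asserted on $\Pi$-null sets. The penalty and the grid are chosen by an existence argument, which gives no rate of convergence.

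The Gaussian laws can often be identified by a two-point argument. Suppose that a map $P\mapsto P'$, depending on $n$, changes $\Pi$ by $o(1)$ in total variation. Suppose also that the experiment $(P^n,P'^n)$ is asymptotically the pair $N(0,1),N(J,1)$, with $J$ bounded away from $0$ and $\infty$. Since $\hat\Gamma_n$ is consistent under both hypotheses, contiguity gives $\beta(\Gamma_{n,P},\Gamma_{n,P'})\approx0$.

Now let $\ell$ be a continuous linear functional, let $V$ be its variance under $\Gamma_{n,P}$, and let $\Delta=n^{1/2}\ell[\psi(P')-\psi(P)]$ be bounded. Under the two hypotheses $n^{1/2}\ell[T_n-\psi(P)]$ is approximately $N(0,V)$ and $N(\Delta,V)$. By the Neyman–Pearson lemma, up to a negligible term,

$$V\ge\Delta^2/J^2.\tag{2.4}$$

EXAMPLE 1. Suppose that, for every $k$, the masses of the $2^k$ dyadic cells have a density on the simplex, conditionally on the distributions within the cells. This holds for the singular random cdf of Dubins and Freedman (1967) obtained by splitting dyadic masses in independent uniform proportions.

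For nonconstant $g$, constant on each cell, take $dF'=[1+n^{-1/2}(g-\int g\,dF)]\,dF$ and $\ell(F)=\int g\,dF$. Then (2.4) gives $V\ge\operatorname{Var}_Fg$, which is the variance of $\ell$ under $\mathscr D_B$. On the other hand, each member of $\mathscr G(F)$ is a factor of $\mathscr D_B$. Hence $\beta(\Gamma_{n,F},\mathscr D_B)\approx0$. Beran's representation therefore holds at $\Pi$-almost every $F$, for all estimators with limit laws.

In the remaining examples the observations are normal with mean $\psi=\theta$ and identity covariance, and the $\varepsilon_k$ are independent fair $0$–$1$ variables.

EXAMPLE 2. Let $\theta=2\sum\varepsilon_k3^{-k}$. Changing the digit with $3^k\le n^{1/2}<3^{k+1}$ preserves $\Pi$ and gives $J=|\Delta|\in[2,6)$. By (2.4) and comparison with the sample mean, $\sigma=1$. Thus Hájek's representation holds almost everywhere for Cantor measure, although this measure lives on a Lebesgue null set.

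EXAMPLE 3. *The exceptional sample sizes are necessary.* Let $\theta=\sum\varepsilon_ka_k$ with $a_k=2^{-k^2}$. Choose $k=k(n)$ to minimize $|\log(n^{1/2}a_k)|$. The digits before the $k$th can be read from the sample mean with probability tending to one, and those after it contribute $o(n^{-1/2})$. Outside a set of logarithmic density zero, $|\log(n^{1/2}a_k)|\to\infty$, so $\sigma=0$. But the $k$th digit cannot be read when $n=a_k^{-2}$. No estimator has error $o(n^{-1/2})$ along all $n$.

Admitting only competitors which converge along all $n$ does not help. Let $L$ be the Laplace law with scale 2. Its density at its $u$-quantile is $\min(u,1-u)/2$, which is below the corresponding standard normal value. So tests of $L$ against its translate by $a$ are no more powerful than the best tests of $N(0,1)$ against $N(a,1)$. By Blackwell's (1953) theorem for dichotomies, a Markov kernel carries the normal pair to the Laplace pair. Applying this kernel with $a=n^{1/2}a_k$, after removing the earlier digits, gives an estimator converging to $L$ along all $n$. Since $L$ has no nondegenerate Gaussian factor, (b) and (c) fail if all sample sizes are required.

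EXAMPLE 4. *In two dimensions $\mathscr G(P)$ need not have a greatest member.* Let $\theta=\sum\varepsilon_k3^{-k}e_{i(k)}$, where $i(k)$ is 1 or 2 according to the parity of $\lfloor k^{1/2}\rfloor$. At almost all sample sizes one of the two coordinates can be found to within $o(n^{-1/2})$. By adding noise to the sample mean of the other, we obtain the limit law $N(0,W)$ whenever $W\ge e_ie_i'$ for $i=1,2$. This includes every positive definite $W$ whose inverse has unit diagonal.

Letting the off-diagonal entry of $W^{-1}$ tend to $\pm1$ shows that $x_1\pm x_2$ has variance at most 1 under every member of $\mathscr G(P)$. So every member has trace at most 1. Yet (2.4) provides, for each $i$, a member under which $x_i$ has variance at least 1. A greatest member would have trace at least 2.

**3. Proof of the result.** Let $I_w=\{n:2^{2^w}\le n<2^{2^{w+1}}\}$, and put

$$\langle Y\rangle_w=\frac{\sum_{n\in I_w}n^{-1}\mathbf EY_n}{\sum_{n\in I_w}n^{-1}},\qquad\|Y\|=\limsup_w\langle|Y|^2\rangle_w^{1/2}.$$

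Then $Y\approx0$ if and only if $\langle\min(|Y|,1)\rangle_w\to0$. An array is *observable* if it differs negligibly from a statistic. Since $P$ is almost surely a function of the infinite sample, martingale convergence shows that any measurable function of $P$ alone, with values in a separable metric space, can be estimated consistently in $\Pi$-probability.

An array is *tight* if $\limsup_w\langle1\{|Y|>M\}\rangle_w\to0$ as $M\to\infty$. It is *uniformly square integrable* (u.s.i.) if $\|Y1\{|Y|>M\}\|\to0$. For arrays $Y^K$ indexed by an integer $K$, these limits are required to be uniform in $K$. We write $Y^K=o_K(1)$ if $\limsup_w\langle\min(|Y^K|,1)\rangle_w\to0$ as $K\to\infty$.

We shall often divide the sample into $K$ blocks of size $m=\lfloor n/K\rfloor$. Then $Y^{(r)}$ denotes $Y_m$ computed from block $r$. For fixed $K$ and any bounded numerical sequence $(a_n)$,

$$\langle a_m\rangle_w-\langle a_n\rangle_w\to0.\tag{3.1}$$

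Indeed, the values of $n$ corresponding to a given $m$ have total weight $m^{-1}+O(m^{-2})$, and the ends of $I_w$ contribute weight $O(\log K)$. In particular, negligibility and tightness pass from $Y$ to $Y^{(r)}$. So does the u.s.i. property, if $\sup_n\mathbf E|Y_n|^2<\infty$.

In the four lemmas below, $\psi$ has values in $R^d$ and some estimator has a limit law.

LEMMA 1. *After replacing $\Pi$ by an equivalent probability measure, there are an estimator $\tilde T$ and an array $\xi$ such that*

$$n^{1/2}(\tilde T-\psi)\approx\xi,\qquad E_P\xi_n=0,\qquad\sup_n\mathbf E|\xi_n|^4<\infty.\tag{3.2}$$

PROOF. Consider one coordinate. Let $S$ have limit law $\mathscr D_P$, and put $Y_n=n^{1/2}(S_n-\psi)$. Define

$$c(P)=\int\arctan y\,d\mathscr D_P,\qquad a(P)=\int(1+y^2)^{-1}d\mathscr D_P>0.$$

Let $\hat c_n\in(-\pi/2,\pi/2)$ estimate $c(P)$ consistently. Let $\tilde T^K$ be the root $t$ of $K^{-1}\sum_r\arctan[m^{1/2}(S^{(r)}-t)]=\hat c_n$, and set

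$$\xi^K=a(P)^{-1}K^{-1/2}\sum_r\big[\arctan Y^{(r)}-E_P\arctan Y^{(r)}\big].$$

For fixed $K$, the $Y^{(r)}$ are asymptotically a sample of size $K$ from $\mathscr D_P$. The usual linearization of a monotone $M$-estimator, followed by dominated convergence in $P$, gives $n^{1/2}(\tilde T^K-\psi)-\xi^K=o_K(1)$. Let $K$ increase sufficiently slowly with $w$.

We have $E_P|\xi^K|^4\le Ca(P)^{-4}$ for an absolute constant $C$. Reweighting $\Pi$ by the product of $a(P)^4$ over the coordinates gives (3.2). ∎

An equivalent change of $\Pi$ affects none of the assertions (a)–(c). If $\psi$ consists of finitely many values of $F$, we take $\tilde T$ to be the sample cdf and $\xi$ to be its normalized error. No change of $\Pi$ is then needed.

For $\lambda\ge0$, let $R_n^\lambda$ be the square integrable statistic which minimizes

$$q_{n,\lambda}(R)=\mathbf E|\xi_n+R|^2+\lambda\mathbf E|E_PR|^2,\tag{3.3}$$

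and let $v_n(\lambda)$ be the minimum. Put $Z^\lambda=\xi+R^\lambda$ and $T^\lambda=\tilde T+n^{-1/2}R^\lambda$. For the cdf, (3.3) is (1.1) summed over the grid.

The operator $AU=\mathbf E[E_PU\mid X_1,\dots,X_n]$ acts on square integrable statistics. It is self-adjoint with spectrum in $[0,1]$, and it is also a contraction of $L_4$. The normal equations for (3.3) give

$$R^\lambda=-(1+\lambda A)^{-1}\mathbf E[\xi\mid X_1,\dots,X_n],\qquad\mathbf E[Z^\lambda U]=-\lambda\mathbf E[E_PZ^\lambda\,E_PU],\tag{3.4}$$

for every real square integrable statistic $U$. Note that $\mathbf E|Z_n^\lambda|^2\le v_n(\lambda)\le\mathbf E|\xi_n|^2$.

LEMMA 2. *Every infinite set of indices $w$ contains an infinite subset, with integers $\lambda_w\to\infty$, for which the following holds. Put $Z_n=Z_n^{\lambda_w}$ for $n\in I_w$, and take all limits in $w$ along the subset. Then:*

(i) *$Z$ is u.s.i. and $\|E_PZ\|=0$.*

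(ii) *If real arrays $N^K$ are u.s.i., satisfy $\|E_PN^K\|=0$, and differ from statistics by $o_K(1)$, then $\limsup_w|\langle ZN^K\rangle_w|\to0$ as $K\to\infty$.*

PROOF. Choose the subset so that $\langle v_n(\lambda)\rangle_w$ converges, to $v(\lambda)$ say, for each integer $\lambda$. Then $v(\lambda)$ increases to a finite limit $v(\infty)$. Let $\lambda_w\to\infty$ so slowly that $\langle v_n(\lambda_w)\rangle_w\to v(\infty)$. For $w$ outside the subset put $\lambda_w=1$.

Since (3.3) is quadratic, $q_{n,\lambda}(R)\ge v_n(\lambda)+\mathbf E|R-R^\lambda|^2$. Taking $R=R^\mu$ with $\mu\ge\lambda$ gives

$$\mathbf E|Z^\mu-Z^\lambda|^2+(\mu-\lambda)\mathbf E|E_PZ^\mu|^2\le v_n(\mu)-v_n(\lambda).\tag{3.5}$$

With $\mu=\lambda_w$, this shows that $\|E_PZ\|=0$ and $\|Z-Z^\lambda\|^2\le v(\infty)-v(\lambda)$.

For fixed $\lambda$, approximate $(1+\lambda x)^{-1}$ uniformly on $[0,1]$ by polynomials. By (3.2) and (3.4), $Z^\lambda$ is an $L_2$ limit, uniformly in $n$, of arrays bounded in $L_4$. Hence $Z^\lambda$ is u.s.i., and so is $Z$.

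For (ii), let $U$ be the statistic approximating $N^K$, clipped to $[-M,M]$, and put $e=\|U-N^K\|$. By hypothesis $e\to0$ when first $K\to\infty$ and then $M\to\infty$. Also $\|E_PU\|\le e$. By (3.4),

$$\limsup_w|\langle ZN^K\rangle_w|\le\|Z\|e+\|Z-Z^\lambda\|(\|N^K\|+e)+\lambda\|Z^\lambda\|e.$$

Let $K$, $M$ and $\lambda$ tend to infinity, in that order. ∎

In the next two lemmas all limits, including those defining $\approx$, are taken along this subset. Put $T_n=T_n^{\lambda_w}$ for $n\in I_w$, so that $n^{1/2}(T-\psi)\approx Z$. Define

$$V=E_P[ZZ'],\qquad\bar Z=K^{-1/2}\sum_rZ^{(r)},\qquad\bar T=K^{-1}\sum_rT^{(r)}.$$

The array $V$ is tight.

LEMMA 3. *For every $K$, $\|\bar Z-Z\|=0$. Moreover, $V$ is observable and $\beta(\mathscr L_{n,P}(T),N(0,V))\approx0$.*

PROOF. Fix $K$. The array $N=\bar Z-Z$ is u.s.i., satisfies $\|E_PN\|=0$, and differs negligibly from the statistic $n^{1/2}(\bar T-T)$. Apply Lemma 2(ii) to each coordinate of $N$, regarded as a constant sequence of arrays. This gives $\langle Z\cdot N\rangle_w\to0$. Next,

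$$E_P[\bar Z\bar Z']=V_m+(K-1)(E_PZ_m)(E_PZ_m)'.\tag{3.6}$$

By (3.1) and Lemma 2(i), $\langle|\bar Z|^2\rangle_w-\langle|Z|^2\rangle_w\to0$. Expanding $|\bar Z|^2=|Z+N|^2$ now gives $\|N\|=0$. It follows from (3.6) that $V_m\approx V_n$.

Write $Z=Y+Y^*$, where $Y=Z1\{|Z|\le M\}-E_P[Z1\{|Z|\le M\}]$. Since $E_PY^*=E_PZ$, the contribution of $Y^*$ to $\bar Z$ has seminorm $\|Y^*\|$. This tends to zero as $M\to\infty$, independently of $K$.

Given $P$, the $Y^{(r)}$ are i.i.d., centered and bounded by $2M$. The central limit theorem and the law of large numbers therefore apply to them uniformly in $(n,P)$ as $K\to\infty$. Letting $K\to\infty$ and then $M\to\infty$ proves the normal approximation. It also shows that the sample covariance matrix of the statistics $m^{1/2}T^{(r)}$ is $V+o_K(1)$. Letting $K$ increase slowly with $w$ shows that $V$ is observable. ∎

For two laws, define

$$\rho(\mathscr D,\Gamma)=\inf_Q\beta(\mathscr D,\Gamma*Q).$$

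This function is 1-Lipschitz in each argument.

LEMMA 4. *For every limit law $\{\mathscr D_P\}$, $\rho(\mathscr D_P,N(0,V))\approx0$.*

PROOF. Let $S$ have this limit law, put $Y=n^{1/2}(S-\psi)$, and fix $u\in R^d$. Given $P$, let $G$ have law $N(0,V)$. By Lemma 3 we may choose $M=M_w\ge1$, tending to infinity so slowly that, for every integer $p\ge0$,

$$E_P\big[(1+|Z|)^p1\{|Z|\le3M\}\big]\le E(1+|G|)^p+\text{a negligible term}.\tag{3.7}$$

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $\{|z|\le1\}$ and to 0 on $\{|z|\ge2\}$. For a multi-index $\alpha$, put

$$f_\alpha(z,y)=z^\alpha\chi(z/M)e^{iu\cdot y},\qquad c_\alpha=E_Pf_\alpha(Z,Y).$$

Let $\partial_l=\partial/\partial z_l+\partial/\partial y_l$ denote differentiation along a common shift of the two arguments. The main step is to prove that, *if $c_\alpha$ is observable*, then for each $j$,

$$c_{\alpha+e_j}\approx\sum_lV_{jl}\,E_P\partial_lf_\alpha(Z,Y).\tag{3.8}$$

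Let $f$ be the real or the imaginary part of $f_\alpha$. Evaluating it at $(Z,Y)$, put

$$c=E_Pf,\qquad a=E_P\partial f,\qquad\kappa=E_P[Z_jf]-(Va)_j.$$

We must show that $\kappa\approx0$. Let $H=(1+|Z|)^{|\alpha|+1}1\{|Z|\le3M\}$. For $|h|\le1$, the functions $f$ and $z_jf$ and their derivatives of order at most two are bounded at $(Z-h,Y-h)$ by $CH$. Here $C$ depends only on $\alpha$, $u$ and $\chi$.

Let $\Omega$ be the event $\{E_PH^4\le1+E(1+|G|)^{4|\alpha|+4}\}$. By (3.7), $1_\Omega\approx1$. Define

$$\gamma=1_\Omega\,(1+\operatorname{tr}V)^{-|\alpha|-2}\frac{\kappa}{1+|\kappa|}.$$

Then $\gamma^4E_PH^4$, $\gamma c$, $\gamma a$ and $\gamma\kappa$ are bounded by constants. Consider

$$N^K=\gamma_m\Big\{K^{-1/2}\sum_r\big[f(Z^{(r)},Y^{(r)})-c_m\big]-a_m\cdot\bar Z\Big\},\tag{3.9}$$

where the subscript $m$ indicates the sample size.

We verify the hypotheses of Lemma 2(ii). The first term of (3.9) is conditionally centered and has fourth moment bounded uniformly in $K$. The second is a bounded multiple of $\bar Z$, and $\|\bar Z-Z\|=0$. Thus the $N^K$ are u.s.i., and $\|E_PN^K\|=0$.

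It remains to approximate $N^K$ by a statistic. Put $h=K^{-1/2}\bar Z$. The statistics

$$W^{(r)}=m^{1/2}\big(T^{(r)}-\bar T,\ S^{(r)}-\bar T\big)$$

differ negligibly from $(Z^{(r)}-h,Y^{(r)}-h)$. When $z$ is restricted to a bounded set, $f$, $z_jf$ and $\partial f$ are Lipschitz uniformly in $M$. We may therefore substitute one argument for the other. On $\{|h|\le1\}$, Taylor's formula gives

$$K^{-1/2}\sum_rf(W^{(r)})\approx K^{-1/2}\sum_rf(Z^{(r)},Y^{(r)})-\Big[K^{-1}\sum_r\partial f(Z^{(r)},Y^{(r)})\Big]\cdot\bar Z+\eta,$$

where $|\eta|\le CK^{-1/2}|\bar Z|^2K^{-1}\sum_rH^{(r)}$.

The arrays $\bar Z$ and $E_PH^2$ are tight. Hence $h=o_K(1)$ and $\eta=o_K(1)$. By Chebyshev's inequality given $P$, the square bracket is $a_m+o_K(1)$. Let $\hat c$ be a statistic with $\hat c\approx c$, which exists by hypothesis. For each fixed $K$ we have $K^{1/2}(\hat c_m-c_m)\approx0$. Consequently the expression in braces in (3.9), which is tight, equals

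$$K^{-1/2}\sum_r\big[f(W^{(r)})-\hat c_m\big]+o_K(1).$$

In the same way, the block averages of $z_jf$ and $\partial f$ at $W^{(r)}$ estimate their expectations to within $o_K(1)$. Since $V$ is observable and $1_\Omega\approx1$, the quantities $\kappa_m$ and $\gamma_m$ also differ from statistics by $o_K(1)$. So $N^K$ does too.

Lemmas 2(ii) and 3 now give $\limsup_w|\langle\bar Z_jN^K\rangle_w|\to0$ as $K\to\infty$. With $b=E_PZ_m$, independence of the blocks yields

$$E_P[\bar Z_jN^K]=\gamma_m\big\{\kappa_m-c_mb_j-(K-1)b_j\,a_m\cdot b\big\}.$$

The terms involving $b$ have limiting average zero. By (3.1), $\langle\gamma\kappa\rangle_w\to0$. Since $V$ is tight and $1_\Omega\approx1$, the definition of $\gamma$ shows that $\kappa\approx0$. This proves (3.8).

When $f_\alpha$ is differentiated, the term arising from $\chi$ carries a factor $M^{-1}$ and is negligible by (3.7). Thus (3.8) becomes

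$$c_{\alpha+e_j}\approx\sum_lV_{jl}\big(\alpha_lc_{\alpha-e_l}+iu_lc_\alpha\big).\tag{3.10}$$

For $\alpha=0$ we have $c_0\approx\varphi_P(u)$, where $\varphi_P$ is the characteristic function of $\mathscr D_P$. This is a function of $P$ alone, so $c_0$ is observable. Because $V$ is observable, (3.10) shows by induction on $|\alpha|$ that every $c_\alpha$ is observable, and that (3.10) holds for every $\alpha$.

The moments of $G+iVu$ satisfy the same recursion, by Gaussian integration by parts. Therefore

$$c_\alpha\approx\varphi_P(u)\,E(G+iVu)^\alpha.$$

Expand $e^{it\cdot Z}$ in its Taylor series. By (3.7), the remainder at order $k$ contributes at most $|t|^kE(1+|G|)^k/k!$ plus a negligible term. This bound tends to zero uniformly for bounded $V$. Since $\chi(Z/M)\approx1$, we obtain

$$E_Pe^{it\cdot Z+iu\cdot Y}\approx\varphi_P(u)\exp\big(-\tfrac12t'Vt-t'Vu\big).$$

Taking $t=-u$ gives

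$$\varphi_P(u)\approx\exp\big(-\tfrac12u'Vu\big)\,E_Pe^{iu\cdot(Y-Z)}.\tag{3.11}$$

The right side is the characteristic function of $N(0,V)*Q$, where $Q$ is the law of $Y-Z$ given $P$. The arrays $Y$, $Z$ and $V$ are tight. Gaussian smoothing and Fourier inversion therefore turn (3.11), valid for each $u$, into $\beta(\mathscr D_P,N(0,V)*Q)\approx0$. ∎

PROOF OF THE THEOREM. The measurable families of laws form a separable space under the distance $\int\beta\,d\Pi$. Choose a sequence $\mathscr D^1,\mathscr D^2,\dots$ which is dense among the limit laws. We first construct $T$, $\Gamma_{n,P}$ and $\hat\Gamma_n$ satisfying the first two relations in (2.2), together with

$$\rho(\mathscr D^k_P,\Gamma_{n,P})\approx0\qquad\text{for every }k.\tag{3.12}$$

In case II, put $V^\lambda=E_P[Z^\lambda Z^{\lambda\prime}]$ and $\Gamma^\lambda=N(0,V^\lambda)$. Define

$$\delta_w(\lambda)=\Big\langle\beta(\mathscr L_{n,P}(T^\lambda),\Gamma^\lambda)+\sum_k2^{-k}\rho(\mathscr D^k_P,\Gamma^\lambda)\Big\rangle_w+\inf_{\hat V}\big\langle\min(|\hat V-V^\lambda|,1)\big\rangle_w,$$

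where the infimum is over nonnegative definite statistics.

By Lemmas 2–4, every infinite set of indices $w$ has an infinite subset on which $\delta_w(\lambda_w)\to0$ for some integers $\lambda_w\to\infty$. Hence, for each $p$, $\inf_{\lambda\ge p}\delta_w(\lambda)\to0$ along the *whole* sequence. We can thus choose $\lambda_w\to\infty$ with $\delta_w(\lambda_w)\to0$. On $I_w$ take the corresponding $T^\lambda$ and $\Gamma^\lambda$, and let $\hat\Gamma_n=N(0,\hat V)$ for a nearly optimal $\hat V$. This construction applies to any prescribed sequence of limit laws.

In case I, let $\Lambda_j$ denote linear interpolation on the grid $\{i2^{-j}:0\le i\le2^j\}$. Apply the preceding construction to the finite dimensional parameter $\Lambda_jF$ and the images of the $\mathscr D^k$ under $\Lambda_j$. This gives estimators $T^j$ and Gaussian laws on polygonal functions. Let $j=j_w$ increase so slowly that the three approximations persist, the last for every fixed $k$. Put

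$$T_n=T_n^j+(\tilde F_n-\Lambda_j\tilde F_n).$$

Its normalized error is that of $T^j$ plus $(1-\Lambda_j)\,n^{1/2}(\tilde F_n-F)$. The added term tends to zero in probability for each $F$, by tightness of the empirical process in $C[0,1]$. Also, the image of $\mathscr D^k_F$ under $\Lambda_j$ converges to $\mathscr D_F^k$. The required relations follow.

We next record a compactness fact. *If the $\Gamma_j$ are centered Gaussian and $\Gamma_j*Q_j$ converges, then $\{\Gamma_j\}$ and $\{Q_j\}$ are tight.* Indeed, if a compact set $C$ has mass at least $1-\varepsilon$ under $\Gamma_j*Q_j$, then some translate of $C$ has at least this mass under $\Gamma_j$. Taking the difference of two independent Gaussian variables shows that $\Gamma_j[(C-C)/\sqrt2]\ge1-2\varepsilon$. Tightness of $\{Q_j\}$ follows by subtraction. In particular, for Gaussian $\Gamma$, $\rho(\mathscr D,\Gamma)=0$ exactly when $\Gamma$ is a factor of $\mathscr D$.

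Let $\mathscr G(P)$ be the set of centered Gaussian laws which are factors of every $\mathscr D^k_P$. It contains the point mass at zero, and it is compact by the fact just proved. Its graph is Borel, so distances to it are measurable for the completion of $\Pi$.

There is one set $\mathscr N$ of logarithmic density one along which the countably many approximations constructed above all hold in probability. Every subsequence of $\mathscr N$ has a further subsequence along which they hold almost surely. By (3.12) and the compactness fact, for almost every $P$ the $\Gamma_{n,P}$ are then tight, with all their limit points in $\mathscr G(P)$. This completes the proof of (b).

If $\mathscr D$ is a limit law, some subsequence of the $\mathscr D^k_P$ converges to $\mathscr D_P$ almost everywhere. Continuity of $\rho$ gives the necessity in (a).

Conversely, suppose that $\mathscr D$ satisfies the condition in (a), and let $\hat{\mathscr D}_n$ estimate $\mathscr D_P$ consistently. From a countable dense set of laws choose $\hat Q_n$ such that

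$$\beta(\hat{\mathscr D}_n,\hat\Gamma_n*\hat Q_n)\le\rho(\hat{\mathscr D}_n,\hat\Gamma_n)+n^{-1}.$$

Let $S_n=T_n+n^{-1/2}U_n$, where $U_n$ is drawn from $\hat Q_n$ by a fresh randomization.

Pass again to a subsequence of $\mathscr N$ with almost sure convergence, and fix a typical $P$. Along any further subsequence on which $\Gamma_{n,P}\to\Gamma\in\mathscr G(P)$, write $\mathscr D_P=\Gamma*Q$. Then $\Gamma*\hat Q_n\to\Gamma*Q$ almost surely. The $\hat Q_n$ are tight, and a Gaussian characteristic functional has no zeros, so $\hat Q_n\to Q$. Since $Q$ is not random given $P$, the variable $U_n$ is asymptotically independent of the error of $T_n$. Hence $\mathscr L_{n,P}(S)\to\mathscr D_P$. This proves (a).

For (c), let $\sigma^2(P)$ be the largest variance occurring in $\mathscr G(P)$, and apply (a).

For (d), replace $\langle\cdot\rangle_w$ by expectation at sample size $n$, and take the $\mathscr D^k$ dense among the limit laws in the stronger sense. On each dyadic grid $v_n(\lambda)$ converges by hypothesis, so Lemma 2 requires no subsequence. Inequality (3.5) gives $\lambda_n\mathbf E|E_PZ_n|^2\to0$, and therefore $\mathbf E|Z_n|^2\to v(\infty)$.

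Relation (3.1) was used only to compare $\mathbf E|Z_m|^2$ with $\mathbf E|Z_n|^2$, and to transfer upper limits between $m$ and $n$. The first comparison now follows from this convergence. The second is automatic, because $m=\lfloor n/K\rfloor$ runs through all large integers. The rest of the proof is unchanged. ∎

We close by noting the sources of the method. Orthogonality to unbiased estimators of zero, and its iteration by multiplication, come from Bahadur's (1957) treatment of minimum variance unbiased estimation. Portnoy (1977) studied the asymptotic efficiency of such estimators in parametric models. Polyanskiy and Wu (2019) use an optimized bias–variance criterion to determine minimax rates for linear functionals. Averaging over logarithmic scales to obtain invariance follows the practice of fractal geometry (Hochman (2010)); averaging over sample sizes also underlies the superefficiency results of Barron and Hengartner (1998). Finally, (3.11) corresponds to the last step of the characteristic function argument of Bickel used by Beran (1977). Here it is reached through the recursion (3.10), without local likelihood ratios.
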